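\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools,booktabs,array,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Tree}{\mathbb T}
\newcommand{\For}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spec}{\operatorname{spec}}
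\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calX}{\mathcal X}
\newcommand{\fc}{\mathfrak c}
\newcommand{\sB}{\mathsf B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Fr}{\mathrm F}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[Mesoscopic spikes beyond the subspace local law]{Mesoscopic Spikes beyond the Subspace Local Law:\\ Outlier Counts under Exchangeable Noise of Bounded Norm}
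\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60B20; Secondary 05C80, 46L54, 62H25}
\keywords{Spiked models, BBP transition, random permutations, cavity method, freeness over the diagonal, sparse noise}

\begin{document}

\begin{abstract}
The classical outlier formulas extend to signals of growing rank as long as the resolvent of the noise is scalar on the signal subspace. For sparse noise this can fail once the rank passes $\sqrt n$. We determine what takes their place.

Let the noise be any real matrix of bounded norm and comparable dimensions, with exchangeable rows and columns. Let the signal be real and deterministic, of bounded norm and rank $o(n)$, with singular subspaces asymptotically orthogonal to the constant vectors. We prove that copies of the noise and the signal, glued along a tree, predict the mean of every fixed smooth \emph{unnormalized} count of singular values with error $o(1)$. With no condition on the rank or the constants, the error is $O(1)$. The prediction thus resolves single outliers. We also show that, at rank $r$, it gives mass $O(r^{k+1}/n^k)$ to the points at a fixed distance from all spectra that $k$ copies of the signal can produce. For random biregular noise of fixed degrees, the largest singular value that such a signal of given norm and rank $n^\alpha$ can produce is a step function of $\alpha$, with steps at $\frac12,\frac23,\frac34,\ldots$
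\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The problem}
Picture a large table in which every row carries a handful of nonzero noise entries, placed at random. Someone adds many components to it, each too weak to be seen alone. Can they become visible together? If new singular values appear, where are they, and how many?

In the classical theory, components do not cooperate. One of strength $\theta$ produces an outlier at an explicit location $\rho(\theta)$ if $\theta$ exceeds a threshold $\theta_\star$, and produces none otherwise \cite{BBP,BGN}. Shmalo \cite{Shmalo} isolated the reason this can persist at growing rank. Consider
\begin{equation}\label{eq:model}
 W=X+P\in\R^{n\times m},\qquad P=U\Theta V^\top,\qquad n\asymp m,
\end{equation}
with noise $X$ and a signal $P$ of rank $r=r_n$. Let $\calX$ be the symmetric linearization of $X$, and put $\calR(\zeta)=(\zeta-\calX)^{-1}$ and $\calE=\diag(U,V)$. The \emph{subspace local law} asks that
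\begin{equation}\label{eq:SLL}
 \norm{\calE^\top(\calR(\zeta)-\calM(\zeta))\calE}\longrightarrow0,
 \qquad \calM(\zeta)=\diag\bigl(\phi(\zeta)\mathrm I_n,\widetilde\phi(\zeta)\mathrm I_m\bigr),
\end{equation}
where $\phi$ and $\widetilde\phi$ are the limiting normalized traces of the diagonal blocks of $\calR$. Under \eqref{eq:SLL} the fixed-rank formulas remain true. The hypothesis is verified in \cite{Shmalo} for Haar orientations and for dense noise with independent entries.

For the table above it can be false. Suppose each component occupies a single entry. As in the birthday problem, once $r\gg\sqrt n$ some pairs of components are joined by a noise entry, and such a pair acts as one stronger component. There are about $r^2/n$ pairs, a vanishing fraction of $r$. Neither the global law nor the empirical law of the outliers sees them, yet they can determine the norm of $W$. A deterministic matrix-valued replacement for $\calM$ does not help, because the pairs are random.

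To find such outliers one has to count singular values without normalizing, and with an error tending to zero. We do this for arbitrary noise of bounded norm. The only randomness we use is that of the labels of its rows and columns.

\subsection{What is new}
Throughout, matrices are real and of bounded norm, and the law of the noise is invariant under permutations of rows and of columns. We call a signal \emph{centred} if $\norm{U^\top\one}+\norm{V^\top\one}=o(\sqrt n)$.

\medskip\noindent\emph{1. A counting law accurate to less than one eigenvalue.}
Glue independently relabelled copies of the noise and the signal along a tree, and let $\Lambda$ be the mean spectral measure of the result, scaled to total mass $n+m$. This is the prediction of the cavity method. For centred signals of rank $o(n)$, the mean of every fixed smooth linear statistic equals its integral against $\Lambda$ up to $o(1)$. The same holds for statistics weighted by singular-vector overlaps. For arbitrary signals the error is $O(1)$. A variance bound then shows that, up to a fixed enlargement of the window, singular values occur where $\Lambda$ has diverging mass. In the centred $o(n)$ regime they are absent where its mass vanishes.

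\medskip\noindent\emph{2. A hierarchy of outliers.}
Let $\Sigma_k$ be the set of eigenvalues that can be produced with at most $k$ copies of the signal switched on. At distance $\eps$ or more from $\Sigma_k$, the mass of $\Lambda$ is at most $(n+m)(Cr/(n\eps^2))^{k+1}$, with $C$ independent of $k$ and $\eps$. So for centred signals of rank $o(n^{k/(k+1)})$, the whole spectrum is confined near $\Sigma_k$.

\medskip\noindent\emph{3. The subspace local law from resolvent entries.}
Assume that the diagonal of the resolvent is asymptotically scalar outside $o(n/r)$ indices. Then \eqref{eq:SLL} holds for all centred signals of rank $o(\sqrt n)$. It holds for centred signals of any rank $o(n)$ if, in addition, either the off-diagonal resolvent entries or the squared row norms of $U$ and $V$ are $O(1/\log n)$.

\medskip\noindent\emph{4. A staircase of transitions.}
Take the noise to be the centred biadjacency matrix of a random biregular graph with fixed degrees at least three. In the range $n^{1-1/k}\ll r\ll n^{1-1/(k+1)}$ we find the exact worst-case limit $\gamma_k(\theta)$ of $\norm W$ over centred signals of norm at most $\theta$. The first step $\gamma_1$ is the classical map $\rho$. Every fixed strength, however small, creates outliers on some later step.

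\subsection{Relation with the literature}
Outliers at rank $o(n)$ were studied by Huang \cite{Huang} in Hermitian models and by Shmalo \cite{Shmalo} in the model \eqref{eq:model}. For Wigner noise, Cipolloni--Erd\H os--Henheik \cite{CEH} prove optimal local laws for arbitrary deformations. Recent BBP theorems also cover inhomogeneous noise \cite{GHLZ} and sparse noise with sparse spikes \cite{DFW}, and a rank-one signal in sparse Wishart noise is analysed in \cite{FAV}. Our concern is the regime in which spikes interact through random coincidences, so that the compressed resolvent has no deterministic equivalent.

The global spectrum of a sum of randomly relabelled matrices is described by Male's traffic independence \cite{Male} and by the freeness over the diagonal of Au--C\'ebron--Dahlqvist--Gabriel--Male \cite{ACDGM}. These are the closest predecessors of our counting law. For sparse graphs the same description is the cavity method \cite{ATA,BL}. In our normalization these results have error $o(n)$. To our knowledge, neither the $O(1)$ bound for an arbitrary pair of bounded matrices nor the $o(1)$ bound at sublinear rank was known.

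Excluding outliers through unnormalized expected traces goes back to Haagerup--Thorbj\o rnsen \cite{HT} for Gaussian matrices. For polynomials in independent permutation matrices, the absence of nontrivial outliers is due to Friedman \cite{Friedman} and Bordenave--Collins \cite{BC}. Chen--Garza-Vargas--Tropp--van Handel \cite{CGTV} expand smooth traces in that setting, using the rational dependence of moments on the dimension. An arbitrary pair of matrices has no such structure, and our argument is different. At full rank it bounds the expected number of outliers but does not exclude them.

The compression estimate behind item 3 is related to the random coordinate restrictions of Bourgain--Tzafriri \cite{BT} and Tropp \cite{Tropp}. It applies to general centred subspaces and has leading constant one. That rare groups of impurities create new levels is an idea of Lifshitz \cite{Lifshitz}, and the exponents $1-1/k$ correspond to the thresholds for small trees in a random graph \cite{ER}.

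\subsection{Where the arguments come from}
The counting law compares two separate copies of the system with one system of twice the size. This is the interpolation scheme of Guerra--Toninelli \cite{GT}, in the combinatorial form of \cite{BGT,Salez}, where it yields an inequality for free energies. Here the two halves are identical. As a result, each step of the interpolation is essentially a product of two centred sums, and we obtain a two-sided estimate with bounded total error. The steps are switchings, as in resolvent proofs for regular graphs \cite{BKY}. Variances are controlled by the spectral gap of random transpositions \cite{DS}.

For the hierarchy we treat the random labels as coordinates of a larger Hilbert space. This is Mookerjee's augmented space \cite{Mookerjee}. We add a grading of that space by the number of signal copies in use, in which the operator is block tridiagonal with off-diagonal norm $O(\sqrt{r/n})$. The remaining inputs are a standard bound for the Sylvester equation \cite{BR}, the Helffer--Sj\"ostrand formula \cite{DSj}, and the spectral gap of random biregular graphs \cite{BDH}.

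\subsection{Organization}
Section~\ref{sec:setup} defines the tree of copies, and Section~\ref{sec:main} states the results. The counting law is proved in Section~\ref{sec:doubling} and the hierarchy in Section~\ref{sec:hierarchy}. Section~\ref{sec:sll} derives the subspace local laws. Section~\ref{sec:staircase} treats biregular noise and ends with examples.

\section{Setup and minimal hypotheses}\label{sec:setup}

\subsection{Relabelling and linearization}
We write $\norm\cdot$, $\norm\cdot_\Fr$ and $\norm\cdot_1$ for the operator, Frobenius and trace norms. The trace is not normalized, and $\norm f_{C^M}=\max_{j\le M}\norm{f^{(j)}}_\infty$.

Let $I$ be a set of $N$ indices, divided into one or two \emph{sides} $I_s$ with indicator vectors $\one_s$. A \emph{relabelling} is a permutation $\pi$ of $I$ that preserves each side. It acts on matrices by $B^\pi_{\pi(a)\pi(a')}=B_{aa'}$.

\begin{assumption}[Standing hypothesis]\label{ass}
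For a fixed $K\ge2$, every side has at least $N/K$ elements, and $A,B$ are deterministic real symmetric matrices indexed by $I$, of norm at most $K$. The relabelling $\pi$ is uniform, and
\[
 H=A+B^\pi .
\]
\end{assumption}

No convergence of $A$ or $B$ is assumed. The size of the signal enters through
\begin{equation}\label{eq:delta}
 \delta(B)=\frac{\norm B_\Fr+\sum_s\norm{B\one_s}}{\sqrt N},
 \qquad
 \varrho(B)=\frac{\norm B_\Fr^2}{\min_s|I_s|}.
\end{equation}
Note that $\delta(B)\le3K$ always.

The case of one side covers symmetric matrices. For the model \eqref{eq:model}, the sides are the rows and the columns, and
\[
 A=\calX=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad
 B=\calP=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix}.
\]
Call a random $X$ \emph{exchangeable} if its law is invariant under permutations of rows and, separately, of columns. If $P$ is deterministic, the positive singular values of $X+P$ then have the law of the positive eigenvalues of $\calX+\calP^\pi$, with $\pi$ independent of $X$. Our results apply conditionally on $X$, on the event $\norm X\le K$. If $P$ has rank $r$ and bounded norm, then $\varrho(\calP)=O(r/n)$. If it is also centred and $r=o(n)$, then $\delta(\calP)\to0$.

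\subsection{The tree of copies}
Consider the infinite $N$-regular tree whose nodes, called \emph{blocks}, are alternately noise blocks and signal blocks. Its edges are called \emph{sites}. Give each site a side, so that every block has $|I_s|$ sites of side $s$. Each site lies in exactly one noise block and one signal block, and two blocks share at most one site.

For every block $\beta$, choose independently a uniform side-preserving bijection $\pi_\beta$ from $I$ to the sites of $\beta$. Use it to place a copy of $A$ on $\beta$ if $\beta$ is a noise block, and a copy $\calB_\beta$ of $B$ if $\beta$ is a signal block. Let $\calA$ and $\calB$ be the resulting direct sums on $\ell^2(\text{sites})$, and put
\[
 \calT=\calA+\calB,\qquad \norm\calT\le2K.
\]
A further symmetric matrix $Q$, placed on the signal blocks by the same bijections, gives an operator $\calQ$.

\begin{definition}[Spectral intensity]
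Fix a site $o_s$ of each side. The measure $\Lambda$ and the signed measure $\Lambda^Q$ are defined by
\[
 \int f\dd\Lambda=\sum_s|I_s|\,\E f(\calT)_{o_so_s},\qquad
 \int f\dd\Lambda^Q=\sum_s|I_s|\,\E\bigl(f(\calT)\calQ\bigr)_{o_so_s}.
\]
\end{definition}

The measure $\Lambda$ has mass $N$. Although we do not need it, Schur's formula puts $\Lambda$ in the usual cavity form. For nonreal $\zeta$,
\[
 \int\frac{\Lambda(\mathrm dx)}{\zeta-x}=\sum_s|I_s|\,\E\frac1{\zeta-\mathsf a_s-\mathsf b_s},
 \qquad
 \mathsf a_s\overset{\mathrm d}=A_{vv}+A_{v\bullet}\bigl(\zeta-A_{\bullet\bullet}-\diag(\mathsf b^{(w)})_{w\ne v}\bigr)^{-1}A_{\bullet v}.
\]
Here $\mathsf a_s$ and $\mathsf b_s$ are independent, $v$ is uniform in $I_s$, and $\bullet=I\setminus\{v\}$. The $\mathsf b^{(w)}$ are independent, each with the law of $\mathsf b_{s'}$ for the side $s'$ of $w$. The equation for $\mathsf b_s$ is the same with the roles of noise and signal exchanged.

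\subsection{Clusters}
For a set $\fc$ of signal blocks, write $\calB_\fc=\sum_{\beta\in\fc}\calB_\beta$.

\begin{definition}[Cluster spectra]
A \emph{$k$-cluster} is an operator $\calA+\calB_\fc$ with $|\fc|\le k$, for any choice of the bijections. The union of the spectra of all $k$-clusters is denoted by $\Sigma_k$.
\end{definition}

A cluster is a direct sum of finite matrices, and $\spec A=\Sigma_0\subset\Sigma_1\subset\cdots$. In a $1$-cluster each coordinate of the signal has a private copy of the noise. The signal then sees only the diagonal of the noise resolvent, and a scalar diagonal gives the classical outlier equation. In a $k$-cluster the signal copies see principal submatrices of the resolvent of size at most $k$.

\section{Main results}\label{sec:main}

\subsection{The counting law}

\begin{theorem}[Counting law]\label{thm:count}
Under Assumption~\ref{ass}, there are an absolute integer $M$ and a constant $C=C(K)$ such that, for every $f\in C^M(\R)$,
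\begin{equation}\label{eq:count}
 \Bigl|\E\tr f(H)-\int f\dd\Lambda\Bigr|\le C\norm f_{C^M}\,\delta(B).
\end{equation}
Moreover, for every real symmetric $Q$ with $\norm Q\le K$ and every real $g\in C^2(\R)$,
\begin{align}
 \Bigl|\E\tr\bigl[f(H)Q^\pi\bigr]-\int f\dd\Lambda^Q\Bigr|&\le C\norm f_{C^M}\bigl(\delta(B)+\delta(Q)\bigr),\label{eq:overlap}\\
 \Var\tr\bigl[g(H)^2Q^\pi\bigr]&\le C\norm g_{C^2}^2\;\E\tr g(H)^2.\label{eq:variance}
\end{align}
\end{theorem}

In the rectangular model, take $f$ supported in $(0,\infty)$ and $Q=\diag(UU^\top,0)$. The trace in \eqref{eq:overlap} then has the law of $\frac12\sum_jf(\sigma_j)\norm{U^\top\widehat u_j}^2$, where $\sigma_j$ and $\widehat u_j$ are the singular values and left singular vectors of $W$. The right and cross overlaps are obtained in the same way. These are the overlap measures of \cite{Shmalo}, without the normalization by $r$.

Let $\calN(J)$ be the number of eigenvalues of $H$ in $J$, and let $J^\eps$ be the open $\eps$-neighbourhood of $J$.

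\begin{corollary}[Location and number of eigenvalues]\label{cor:location}
Under Assumption~\ref{ass}, fix $\eps\in(0,1]$ and let $J=J_N$ be Borel sets.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E\calN(J)\le\Lambda(J^\eps)+C\eps^{-M}\delta(B)$. In particular, if $\delta(B)\to0$ and $\Lambda(J^\eps)\to0$, then $H$ has no eigenvalue in $J$ with probability tending to one.
\item If $\Lambda(J)\to\infty$, then, with no further condition on $B$,
\[
 \calN(J^\eps)\ge(1-o_\Pp(1))\Lambda(J),\qquad \calN(J)\le(1+o_\Pp(1))\Lambda(J^\eps).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Scope]
The range $r=o(N)$ for a vanishing error cannot be enlarged. With one side, let $A$ be the adjacency matrix of a perfect matching, and let $B=\sum_{i\le r}(e_{2i-1}-e_{2i})(e_{2i-1}-e_{2i})^\top$. Then $B\one=0$, and for $f(x)=x^2$ the left side of \eqref{eq:count} equals $4r/(N-1)$. Some centring condition is also needed, since no relabelling moves the constant vectors. We do not claim that the rate $\delta(B)$ is optimal. When the mass of a window stays of order one, the theorem gives the mean of the smoothed count but not its law.
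\end{remark}

\subsection{The hierarchy of outliers}

\begin{theorem}[Cluster hierarchy]\label{thm:hierarchy}
Under Assumption~\ref{ass}, for every $k\ge0$ and $\eps>0$,
\begin{equation}\label{eq:hierarchy}
 \Lambda\{x:\dist(x,\Sigma_k)\ge\eps\}\le N\Bigl(\frac{40\varrho(B)}{\eps^2}\Bigr)^{k+1}.
\end{equation}
Consequently, for $\eps\le1$,
\begin{equation}\label{eq:confine}
 \E\calN\{x:\dist(x,\Sigma_k)\ge2\eps\}\le N\Bigl(\frac{40\varrho(B)}{\eps^2}\Bigr)^{k+1}+C\eps^{-M}\delta(B).
\end{equation}
\end{theorem}

Given $1\le r=o(N)$, call a sequence of integers $k=k_N\ge1$ \emph{admissible} if $N(C'r/N)^{k+1}\to0$ for every fixed $C'$. A fixed $k$ is admissible when $r=o(N^{k/(k+1)})$. The choice $k=\lceil2\log N/\log(N/r)\rceil$ is always admissible, and it is $o(\log N)$.

\subsection{Subspace local laws}

\begin{theorem}[Compression to a relabelled subspace]\label{thm:compression}
Let the sides and $\pi$ be as in Assumption~\ref{ass}. Let $R$ be a deterministic real symmetric matrix with zero diagonal and $\norm R\le K$. Let $E$ be a deterministic real $N\times r$ isometry with $r=o(N)$ and $\norm{E^\top\one_s}=o(\sqrt N)$ for each side. Let $\tau$ be its largest squared row norm, and let $E^\pi$ be $E$ with relabelled rows. For admissible $k$, uniformly in $R$,
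\[
 \norm{(E^\pi)^\top RE^\pi}\le\min\{1,(k-1)\tau\}\max_{|S|\le k}\norm{R_{SS}}+o_\Pp(1).
\]
\end{theorem}

\begin{corollary}[Entrywise criterion]\label{cor:sll}
Let $X$ be exchangeable. Suppose that its empirical singular-value law converges to a deterministic limit and that $\norm X\to b$, both in probability. Let $U,V$ be deterministic centred frames of rank $r=o(n)$, with squared row norms at most $\tau$, and let $k$ be admissible. Assume that for each nonreal $\zeta$ there is a set $D\subset I$, depending on $X$, such that in probability
\[
 \frac{r|D|}n\to0,\qquad
 \max_{v\notin D}|\calR_{vv}(\zeta)-\calM_{vv}(\zeta)|\to0,\qquad
 (k-1)\min\Bigl\{\tau,\max_{v\ne w}|\calR_{vw}(\zeta)|\Bigr\}\to0 .
\]
Then \eqref{eq:SLL} holds in probability, uniformly on compact subsets of $\C\setminus[-b,b]$.
\end{corollary}

For $r=o(\sqrt n)$ one may take $k=1$, and the last condition is empty.

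\subsection{The staircase}
Fix $d_1,d_2\ge3$, and let $n,m\to\infty$ with $nd_1=md_2$. Let $X_0$ be the biadjacency matrix of a uniform simple bipartite graph with row degrees $d_1$ and column degrees $d_2$. Set
\begin{equation}\label{eq:biregular}
 X=X_0-\frac{d_1}m\one\one^\top,\qquad b=\sqrt{d_1-1}+\sqrt{d_2-1}.
\end{equation}
Let $\Tree$ be the infinite $(d_1,d_2)$-biregular tree, with its row and column vertices. Its adjacency operator has norm $b$. Let $\For$ be a disjoint union of countably many copies of $\Tree$.

Define $\gamma_k(\theta)$ as the supremum of the norms of all weighted graphs obtained by adding to $\For$ at most $k$ vertex-disjoint edges of weight $\theta$, each from a row vertex to a column vertex, \emph{without creating a cycle}.

\begin{theorem}[Staircase]\label{thm:staircase}
Let $X$ be given by \eqref{eq:biregular}. Fix $\theta>0$ and $k\ge1$, and let $r=o(n)$.
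\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $P$ be deterministic and centred, of rank at most $r$ and norm at most $\theta$. For fixed $z>\gamma_k(\theta)$, the number of singular values of $X+P$ above $z$ is $O_\Pp(r^{k+1}/n^k)$.
\item Let $P=\theta\sum_{i\le r}e_ie_i^\top$, and suppose that $r^k/n^{k-1}\to\infty$. For fixed $0<z<\gamma_k(\theta)$ there is $c>0$ such that, with probability tending to one, at least $cr^k/n^{k-1}$ singular values exceed $z$.
\item If $\gamma_k(\theta)>b$, then $\gamma_{k+1}(\theta)>\gamma_k(\theta)$. Also $\lim_{j\to\infty}\gamma_j(\theta)\ge\sqrt{b^2+\theta^2}$.
\end{enumerate}
In particular, if $n^{1-1/k}\ll r\ll n^{1-1/(k+1)}$, then $\norm{X+P}\le\gamma_k(\theta)+o_\Pp(1)$ for every signal in \textup{(a)}, and $\norm{X+P}\to\gamma_k(\theta)$ in probability for the signal in \textup{(b)}.
\end{theorem}

For $r\asymp n^\alpha$ with $1/(1-\alpha)$ not an integer, the relevant step is $k=\lfloor1/(1-\alpha)\rfloor$.

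\section{The counting law by doubling}\label{sec:doubling}

For $L\ge1$, let $H_L=A^{\oplus L}+(B^{\oplus L})^\pi$ be the model on $I\times\{1,\ldots,L\}$, with sides $I_s\times\{1,\ldots,L\}$. Thus $H_1=H$, while $H_L$ looks locally like $\calT$ as $L\to\infty$ with $N$ fixed. We show that passing from $L$ to $2L$ doubles the expected trace up to an error $O(\delta(B))$. After division by $L$, these errors form a geometric series.

In this section $C$ depends only on $K$. Fix $\zeta$ with $\eta=|\operatorname{Im}\zeta|\in(0,1]$. In the first two subsections we allow $B$ to be complex symmetric, with
\begin{equation}\label{eq:complexB}
 \norm B\le2K,\qquad\norm{\operatorname{Im}B}\le\eta/2.
\end{equation}
This extra freedom will give the overlap formula. All resolvents at $\zeta$ then have norm at most $2/\eta$.

\subsection{One transposition}
For indices $v,w$, put $\xi=e_v-e_w$. The transposition of $v$ and $w$ has matrix $\mathrm I-\xi\xi^\top$. It changes a symmetric matrix $B$ into $B'$, where
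\begin{equation}\label{eq:switch}
 B'-B=-\xi(B\xi)^\top-(B\xi)\xi^\top+(\xi^\top B\xi)\xi\xi^\top .
\end{equation}
Let $G=(\zeta-A-B)^{-1}$, and introduce
\[
 M_1=G,\quad M_2=-G^2,\quad M_3=GB,\quad M_4=-G^2B,\quad M_5=(\mathrm I+BG)B,\quad M_6=-BG^2B .
\]
Primes denote the same objects built from $B'$. For $\omega\in\C^6$, let $Y_\omega$ be the symmetric part of the entrywise real part of $\sum_\ell\overline{\omega_\ell}M_\ell$.

\begin{lemma}[Effect of a transposition]\label{lem:switch}
We have $\norm{M_\ell}\le C\eta^{-2}$ and $\norm{M_\ell'-M_\ell}_1\le C\eta^{-3}\norm{B\xi}$. There are functions $\Psi_4,\Psi_5,\Psi_6$ on $\C^6$, depending only on $\eta$ and $K$, such that
\begin{equation}\label{eq:fourier}
 \tr G'-\tr G=\sum_{\ell=4}^6\int\Psi_\ell(\omega)\,(\xi^\top M_\ell\xi)\,e^{\ii\xi^\top Y_\omega\xi}\dd\omega,
 \qquad
 \int|\Psi_\ell|(1+|\omega|)^3\dd\omega\le C\eta^{-p},
\end{equation}
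where $p$ is absolute.
\end{lemma}

\begin{proof}
By \eqref{eq:switch}, $\norm{B'-B}_1\le6\norm{B\xi}$. The first two bounds follow from this and the resolvent identity.

Put $z_\ell=\xi^\top M_\ell\xi$. Equation \eqref{eq:switch} says that
\[
 B'-B=[\xi,B\xi]\begin{pmatrix}\xi^\top B\xi&-1\\-1&0\end{pmatrix}[\xi,B\xi]^\top.
\]
The matrix determinant lemma therefore gives
\[
 \frac{\det(\zeta-A-B')}{\det(\zeta-A-B)}=\mathfrak d(z):=(1+z_3)^2-z_1z_5 .
\]
The $\zeta$-derivatives of $z_1,z_3,z_5$ are $z_2,z_4,z_6$. Taking the logarithmic derivative,
\begin{equation}\label{eq:rational}
 \tr G'-\tr G=\frac{2(1+z_3)}{\mathfrak d(z)}z_4-\frac{z_2}{\mathfrak d(z)}z_5-\frac{z_1}{\mathfrak d(z)}z_6 .
\end{equation}
We have $|z|\le C\eta^{-2}$. Since $B'-B$ has rank at most two,
\[
 |\mathfrak d(z)|^{-1}=|\det(\mathrm I+G'(B'-B))|\le C\eta^{-2}.
\]
Multiply each of the three fractions in \eqref{eq:rational} by smooth cutoffs in $\eta^2z$ and $\eta^{-2}\mathfrak d(z)$. Choose them equal to one in the region just described, and vanishing for large $\eta^2|z|$ and for small $\eta^{-2}|\mathfrak d(z)|$. We obtain smooth functions on $\C^6\cong\R^{12}$, supported in a ball of radius $C\eta^{-2}$. Their derivatives of order at most $16$ are bounded by $C$ times a fixed power of $\eta^{-1}$.

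Write these functions as $\int\Psi_\ell(\omega)\exp(\ii\operatorname{Re}\sum_j\overline{\omega_j}z_j)\dd\omega$. Integration by parts gives the bound on $\Psi_\ell$. Because $\xi$ is real, $\operatorname{Re}\sum_j\overline{\omega_j}z_j=\xi^\top Y_\omega\xi$.
\end{proof}

We also use the Poincar\'e inequality for random transpositions \cite{DS}. If $\sigma$ is a uniform permutation of $n$ points and $h$ takes values in a Hilbert space, then
\begin{equation}\label{eq:poincare0}
 \E\norm{h-\E h}^2\le\frac1{2n}\sum_{v<w}\E\norm{h((vw)\sigma)-h(\sigma)}^2 .
\end{equation}
The same holds with multiplication on the right. For several independent permutations the right-hand sides add.

\subsection{The doubling estimate}
Write $F_L=\E\tr(\zeta-H_L)^{-1}$.

\begin{proposition}[Doubling]\label{prop:doubling}
Under \eqref{eq:complexB}, $|F_2-2F_1|\le C\eta^{-p-9}\delta(B)$.
\end{proposition}

\begin{proof}
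We work on $I\times\{1,2\}$, with $\sB=B\oplus B$. Call the sets $I_s\times\{1\}$ and $I_s\times\{2\}$ \emph{cells}, and let $\mathfrak H$ be the group of permutations preserving every cell. For $v,w$ on the same side, put $\pi^{vw}=(vw)\pi$. Let $\Delta_{vw}$ be the change in the trace of the resolvent when $\pi$ is replaced by $\pi^{vw}$. Primes refer to $\pi^{vw}$. Put $\beta_v=\norm{\sB^\pi e_v}$, so that $\sum_v\beta_v^2=2\norm B_\Fr^2$.

\smallskip\noindent\emph{Step 1: interpolation.}
Let $j_s(\pi)$ be the number of points of $I_s\times\{1\}$ that $\pi$ sends to $I_s\times\{2\}$. The same number of points go the other way. The relabellings with a given value of $j=(j_s)$ form one double coset $\mathfrak H\pi_0\mathfrak H$. Let $\E_j$ denote the uniform average over it, and let $F(j)$ be the corresponding mean trace of the resolvent. Then $F(0)=2F_1$ and $F_2=\E F(j(\pi))$.

Under $\E_j$ we may write $\pi=\sigma\pi_0\widetilde\sigma$, with $\sigma,\widetilde\sigma$ independent and uniform in $\mathfrak H$. Multiplying $\pi$ on either side by a transposition in $\mathfrak H$ gives some $\pi^{vw}$. Hence \eqref{eq:poincare0} yields
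\begin{equation}\label{eq:poincare}
 \E_j\norm{h-\E_jh}^2\le\frac CN\,\E_j\sum_{v,w}\norm{h(\pi^{vw})-h(\pi)}^2
\end{equation}
for any function $h$ on all relabellings. The sum runs over pairs on the same side.

Fix a side $s$ with $t=|I_s|-j_s\ge1$. Set $\chi_v=1$ if both $v$ and $\pi^{-1}(v)$ lie in $I_s\times\{1\}$. Set $\chi_v=-1$ if both lie in $I_s\times\{2\}$, and $\chi_v=0$ otherwise. Each nonzero value is taken $t$ times.

Choose $v$ and $w$ uniformly and independently, with prescribed nonzero values of $\chi$. The law of $\pi^{vw}$ is invariant under $\mathfrak H$ on both sides. It is therefore uniform on the coset of $j$ if the two values agree, and on the coset of $j+\mathbf e_s$ if they differ. Thus
\begin{equation}\label{eq:increment}
 \E_j\sum_{v,w}\chi_v\chi_w\Delta_{vw}=-2t^2\bigl(F(j+\mathbf e_s)-F(j)\bigr).
\end{equation}

\smallskip\noindent\emph{Step 2: separation of variables.}
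Apply Lemma~\ref{lem:switch} to $A\oplus A$ and $\sB^\pi$. Fix $\omega$ and $\ell\in\{4,5,6\}$, and write $Y=Y_\omega$ and $Z=M_\ell$. The matrix $Z$ has the form $Z_0\sB^\pi$. With $\lambda=C(1+|\omega|)\eta^{-3}\ge1$,
\begin{equation}\label{eq:lambda}
 \norm Y,\ \norm Z,\ \norm{Z_0}\le\lambda,\qquad
 \norm{Y'-Y}_1+\norm{Z'-Z}_1\le\lambda(\beta_v+\beta_w).
\end{equation}
In particular, $|Z_{vv}|\le\lambda\beta_v$ and $\norm Z_\Fr\le C\lambda\norm B_\Fr$. We claim that
\begin{equation}\label{eq:claim}
 S:=\sum_{v,w}\chi_v\chi_w(\xi^\top Z\xi)e^{\ii\xi^\top Y\xi}
 \qquad\text{satisfies}\qquad
 \E_j|S|\le C\lambda^3N\delta(B).
\end{equation}

Put $\varphi_v=\chi_ve^{\ii Y_{vv}}$ and $\Gamma_{vw}=e^{-2\ii Y_{vw}}-1$. Expanding $\xi=e_v-e_w$ gives
\begin{equation}\label{eq:four}
 \frac S2=\Bigl(\sum_v\varphi_vZ_{vv}\Bigr)\Bigl(\sum_w\varphi_w\Bigr)-\varphi^\top Z\varphi
 +\sum_{v,w}\varphi_vZ_{vv}\Gamma_{vw}\varphi_w-\sum_{v,w}\varphi_v\varphi_wZ_{vw}\Gamma_{vw}.
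\end{equation}
The entries of $\Gamma+2\ii Y$ are bounded by $2Y_{vw}^2$, so its absolute row and column sums are at most $2\lambda^2$. Hence $\norm\Gamma\le4\lambda^2$ and $\norm\Gamma_\Fr\le C\lambda^2\sqrt N$. The last two terms of \eqref{eq:four} are therefore bounded together by
\[
 \norm Z_\Fr\norm\Gamma\sqrt{2N}+\norm Z_\Fr\norm\Gamma_\Fr\le C\lambda^3\sqrt N\norm B_\Fr .
\]

\smallskip\noindent\emph{Step 3: two centred sums.}
Let $h_0=\sum_u\varphi_u$ and $h_1=\sum_u\varphi_uZ_{uu}$. Exchanging the two copies of $I$ preserves $A\oplus A$, $\sB$ and the law of $\pi$. It reverses the sign of $\chi$. Hence $\E_jh_0=\E_jh_1=0$.

A transposition changes $\chi$ only at $v$ and $w$. The $\ell^1$ norm of the diagonal of a matrix is at most its trace norm, so \eqref{eq:lambda} gives
\begin{align*}
 |h_0'-h_0|&\le4+\norm{Y'-Y}_1\le C\lambda,\\
 |h_1'-h_1|&\le2|Z_{vv}|+2|Z_{ww}|+\norm{Z'-Z}_1+\norm Z\norm{Y'-Y}_1\le C\lambda^2(\beta_v+\beta_w).
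\end{align*}
By \eqref{eq:poincare}, $\E_j|h_0|^2\le C\lambda^2N$ and $\E_j|h_1|^2\le C\lambda^4\norm B_\Fr^2$. Thus $\E_j|h_0h_1|\le C\lambda^3\sqrt N\norm B_\Fr$.

\smallskip\noindent\emph{Step 4: the constant directions.}
Put $\widehat\varphi_a=\varphi_{\pi(a)}$. The remaining term of \eqref{eq:four} satisfies
\[
 |\varphi^\top Z\varphi|\le\lambda\sqrt{2N}\,\norm{\sB\widehat\varphi}.
\]
A transposition changes $\widehat\varphi$ by at most $2$ at each of $\pi^{-1}(v)$ and $\pi^{-1}(w)$. Elsewhere the change has norm at most $\norm{Y'-Y}_1$. So $\sB\widehat\varphi$ changes by at most $C\lambda(\beta_v+\beta_w)$, and \eqref{eq:poincare} gives
\[
 \E_j\norm{\sB(\widehat\varphi-\E_j\widehat\varphi)}^2\le C\lambda^2\norm B_\Fr^2 .
\]

To bound the mean, let $a,a'$ lie in one cell, and put $v=\pi(a)$, $w=\pi(a')$. Then $\pi^{vw}=\pi\circ(aa')$ has the law of $\pi$. It sends $a'$ to $v$, and $\chi_v'=\chi_v$. Consequently
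\[
 |\E_j\widehat\varphi_a-\E_j\widehat\varphi_{a'}|\le\E_j|Y_{vv}-Y'_{vv}|\le\lambda\bigl(\norm{\sB e_a}+\norm{\sB e_{a'}}\bigr).
\]
Average over $a'$ in the cell. We find that $\E_j\widehat\varphi$ lies within distance $C\lambda\norm B_\Fr$ of a vector that is constant on cells, with entries of modulus at most one. Hence
\[
 \E_j\norm{\sB\widehat\varphi}\le C\lambda\norm B_\Fr+2\sum_{s'}\norm{B\one_{s'}}\le C\lambda\sqrt N\,\delta(B).
\]
This proves \eqref{eq:claim}.

\smallskip\noindent\emph{Step 5: summation.}
Combining \eqref{eq:fourier}, \eqref{eq:increment} and \eqref{eq:claim},
\[
 |F(j+\mathbf e_s)-F(j)|\le C\eta^{-p-9}\delta(B)\frac N{(|I_s|-j_s)^2}.
\]
Increasing the coordinates of $j$ one at a time gives
\[
 |F(j)-F(0)|\le C\eta^{-p-9}\delta(B)\sum_s\frac N{|I_s|-j_s+1}.
\]
For uniform $\pi$, the variable $j_s(\pi)$ is hypergeometric, with mean $|I_s|/2$ and variance at most $|I_s|$. It exceeds $3|I_s|/4$ with probability at most $16/|I_s|$. Each term of the last sum therefore has mean at most $20K$.
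\end{proof}

\subsection{Proof of the counting law}
From now on $B$ is real again.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
All spectra lie in $[-2K,2K]$, so we may cut off test functions outside $[-2K-1,2K+1]$. Write $Q_L=(Q^{\oplus L})^\pi$.

\smallskip\noindent\emph{The limit of the lifts.}
Keep $N$ fixed. In $H_L$, regard the copies of $A$ and of $B$ as blocks, and explore a neighbourhood of fixed depth around a uniform index of side $s$. Each newly revealed value of $\pi$ or $\pi^{-1}$ is uniform among the unused indices of the appropriate side. With probability $1-O_N(1/L)$ it lies in a block not seen before. Given this, its position in the block is uniform on that side.

This is also how the tree of copies is revealed. Hence, for polynomial $f$,
\begin{equation}\label{eq:lifts}
 \frac1L\E\tr f(H_L)\to\int f\dd\Lambda,\qquad
 \frac1L\E\tr[f(H_L)Q_L]\to\int f\dd\Lambda^Q .
\end{equation}
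Uniform approximation extends \eqref{eq:lifts} to continuous $f$.

\smallskip\noindent\emph{The mean.}
The Helffer--Sj\"ostrand formula represents $f$ as
\[
 f(x)=\frac1\pi\int\frac{\bar\partial\widetilde f(\zeta)}{x-\zeta}\dd^2\zeta,
\]
where $\widetilde f$ is supported in a bounded part of the strip $\eta\le1$ and $|\bar\partial\widetilde f|\le C\norm f_{C^M}\eta^{M-1}$. Take $M\ge p+12$. Since $\delta(B^{\oplus L})=\delta(B)$, Proposition~\ref{prop:doubling} applied to $A^{\oplus L}$ and $B^{\oplus L}$ gives
\[
 \Bigl|\frac1{2L}\E\tr f(H_{2L})-\frac1L\E\tr f(H_L)\Bigr|\le\frac CL\norm f_{C^M}\delta(B).
\]
Summing over $L=1,2,4,\ldots$ and using \eqref{eq:lifts} proves \eqref{eq:count}.

\smallskip\noindent\emph{The overlaps.}
Apply Proposition~\ref{prop:doubling} with $B+uQ$ in place of $B$, for complex $|u|\le\eta/(2K)$. Cauchy's estimate for the derivative at $u=0$ gives
\[
 \bigl|\E\tr[(\zeta-H_{2L})^{-2}Q_{2L}]-2\E\tr[(\zeta-H_L)^{-2}Q_L]\bigr|\le C\eta^{-p-10}\bigl(\delta(B)+\delta(Q)\bigr).
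\]
Differentiate in $x$ the Helffer--Sj\"ostrand formula for a cut-off primitive of $f$. This represents $f$ on $[-2K,2K]$ as an integral of the functions $(x-\zeta)^{-2}$. The same summation proves \eqref{eq:overlap}.

\smallskip\noindent\emph{The variance.}
Let $H'$ be the matrix after the transposition of $v$ and $w$. Abbreviate $\mathsf g=g(H)$, $\mathsf g'=g(H')$, $\mathsf Q=Q^\pi$ and $\mathsf Q'=Q^{\pi^{vw}}$. The statistic changes by
\begin{equation}\label{eq:three}
 \tr[(\mathsf g'-\mathsf g)\mathsf Q'\mathsf g']+\tr[\mathsf g(\mathsf Q'-\mathsf Q)\mathsf g']+\tr[(\mathsf g'-\mathsf g)\mathsf Q\mathsf g].
\end{equation}
For fixed $v,w$ the pair $(\pi,\pi^{vw})$ is exchangeable, so the first and third terms have the same second moment.

Let $T$ be symmetric with $\norm T\le K$, and let $Z$ be any matrix. By \eqref{eq:switch}, $\norm{(T'-T)Z}_1\le C(\norm{Z^\top\xi}+\norm{Z^\top T\xi})$. If $Z$ does not depend on $v,w$, it follows that
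\begin{equation}\label{eq:sumrule}
 \sum_{v,w}\norm{(T'-T)Z}_1^2\le CN\norm Z_\Fr^2 .
\end{equation}
The middle term of \eqref{eq:three} is at most $\norm g_\infty\norm{(\mathsf Q'-\mathsf Q)\mathsf g}_1$ in modulus. For the third, write $g(x)=\int\widehat g(t)e^{\ii tx}\dd t$, where $\int|t\widehat g(t)|\dd t\le C\norm g_{C^2}$. Duhamel's formula bounds that term by
\[
 \int|t\widehat g(t)|\int_0^1\norm{(H'-H)e^{\ii utH}\mathsf Q\mathsf g}_1\dd u\dd t .
\]
By Cauchy--Schwarz and \eqref{eq:sumrule}, the second moments of \eqref{eq:three} sum over $v,w$ to at most $CN\norm g_{C^2}^2\E\norm{\mathsf g}_\Fr^2$. Now \eqref{eq:poincare0} gives \eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:location}]
Mollify the indicator of $J^{\eps/2}$ to obtain $g$ with $\one_J\le g\le\one_{J^\eps}$ and $\norm{g^{(j)}}_\infty\le C\eps^{-j}$ for $j\le M$. Part (a) is \eqref{eq:count} for $f=g^2$. In part (b), $\int g^2\dd\Lambda\to\infty$ and $\delta(B)\le3K$. So \eqref{eq:count}, together with \eqref{eq:variance} for $Q=\mathrm I$, shows that $\tr g(H)^2/\int g^2\dd\Lambda\to1$ in probability.
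\end{proof}

\section{The cluster hierarchy}\label{sec:hierarchy}

Think of $\calT$ as moving a particle that starts at the root. A signal block that the particle has never used still has a fresh label, and the amplitude for entering it is at most $\sqrt{\varrho(B)}$ in mean square. To reach an energy far from $\Sigma_k$, the particle must enter $k+1$ different blocks. The proof turns this picture into an orthogonal decomposition.

We need one operator inequality \cite{BR}. If $H_1,H_2$ are bounded self-adjoint operators whose spectra are at distance at least $\gamma>0$, then every bounded $Z$ satisfies
\begin{equation}\label{eq:sylvester}
 \norm Z\le\frac\pi{2\gamma}\norm{H_1Z-ZH_2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Write $\varrho=\varrho(B)$. We may assume $\eps\ge4\sqrt\varrho$, since otherwise \eqref{eq:hierarchy} is trivial. Fix a root site $o$, and condition on the bijections of the noise blocks. Let $\Omega$ be the product probability space of the bijections of the signal blocks. Then $\calT$ is a bounded self-adjoint operator on $\calH=L^2(\Omega)\otimes\ell^2(\text{sites})$. For $J=\{x:\dist(x,\Sigma_k)\ge\eps\}$,
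\begin{equation}\label{eq:vacuum}
 \E\,\one_J(\calT)_{oo}=\norm{\one_J(\calT)(1\otimes e_o)}^2 .
\end{equation}

\smallskip\noindent\emph{Step 1: the grading.}
The \emph{door} $v_\beta$ of a signal block $\beta$ is its site nearest to $o$. For a site $x$, let $\anc(x)$ be the set of signal blocks crossed by the path from $o$ to $x$. Thus $\anc(o)=\emptyset$, and $\anc$ is constant on each noise block. For a site $x\neq v_\beta$ of $\beta$ we have $\anc(x)=\anc(v_\beta)\cup\{\beta\}$. For a finite set $F$ of signal blocks, put $\overline F=F\cup\bigcup_{\beta\in F}\anc(v_\beta)$, and call $F$ \emph{closed} if $\overline F=F$.

Let $L_F\subset L^2(\Omega)$ consist of the functions of $(\pi_\beta)_{\beta\in F}$ that have mean zero in each of these variables. The spaces $L_F\otimes e_x$ form an orthogonal decomposition of $\calH$. To such a component we attach the closed set
\[
 \fc(F,x)=\overline F\cup\anc(x).
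\]
Let $\calK_\fc$ be the sum of the components with $\fc(F,x)=\fc$, and let $\Pi_j$ be the projection onto $\bigoplus_{|\fc|\le j}\calK_\fc$. The vector $1\otimes e_o$ lies in the range of $\Pi_0$.

The operator $\calA$ preserves each $\calK_\fc$. The operator $\calB_\beta$ acts only on components with $x\in\beta$. It moves $x$ within $\beta$, and it can change $F$ only by adding or removing $\beta$. It therefore preserves the set
\begin{equation}\label{eq:invariant}
 \fc(F,x)\cup\{\beta\}=\overline{F\cup\{\beta\}} .
\end{equation}
In particular, $\calT\Pi_j=\Pi_{j+1}\calT\Pi_j$.

\smallskip\noindent\emph{Step 2: the levels are weakly coupled.}
Let $\calD$ be the projection onto the components for which the signal block $\beta$ containing $x$ is not in $\fc(F,x)$. In such a component $x=v_\beta$ and $\beta\notin F$. So a vector $\psi$ in the range of $\calD$ is supported on doors, and $\psi(v_\beta)$ is independent of $\pi_\beta$. Since signal blocks are disjoint,
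\[
 \norm{\calB\psi}^2=\sum_\beta\E|\psi(v_\beta)|^2\;\E\norm{\calB_\beta e_{v_\beta}}^2\le\varrho\norm\psi^2 .
\]
Thus $\norm{\calB\calD}\le\sqrt\varrho$, and likewise $\norm{\calB_\fc\calD}\le\sqrt\varrho$ for every $\fc$. Set
\[
 \calT_0=\calA+(\mathrm I-\calD)\calB(\mathrm I-\calD).
\]
Then $\norm{\calT-\calT_0}\le2\sqrt\varrho$. By \eqref{eq:invariant}, $\calT_0$ preserves each $\calK_\fc$.

\smallskip\noindent\emph{Step 3: the spectrum of a level.}
For closed $\fc$, let $\calH_\fc=\bigoplus_{\fc'\subset\fc}\calK_{\fc'}$. This is the space of functions of $(\pi_\beta)_{\beta\in\fc}$ supported on the sites with $\anc(x)\subset\fc$. It is invariant under $\calA$, $\calB_\fc$ and $\calD$. On it, $\calB(\mathrm I-\calD)=\calB_\fc(\mathrm I-\calD)$.

Hence, on $\calH_\fc$, the operator $\calT_0$ is within $2\sqrt\varrho$ of $\calA+\calB_\fc$. If $|\fc|\le k$, the latter is a $k$-cluster for each value of the bijections, so its spectrum lies in $\Sigma_k$. For $j\le k$, the spectrum of $\calT_0$ on the range of $\Pi_j$ is therefore within $2\sqrt\varrho$ of $\Sigma_k$. Its distance from $J$ is at least $\eps/2$.

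\smallskip\noindent\emph{Step 4: decay.}
Put $Z_j=\one_J(\calT)\Pi_j$. By Steps 1 and 2,
\[
 \calT Z_j-Z_j\calT_0=\one_J(\calT)(\calT-\calT_0)\Pi_j=Z_{j+1}(\calT-\calT_0)\Pi_j .
\]
Apply \eqref{eq:sylvester} to $\calT$ on the range of $\one_J(\calT)$ and to $\calT_0$ on the range of $\Pi_j$. For $j\le k$ this gives
\[
 \norm{Z_j}\le\frac{2\pi\sqrt\varrho}\eps\norm{Z_{j+1}}.
\]
Since $\norm{Z_{k+1}}\le1$ and $4\pi^2<40$, the quantity \eqref{eq:vacuum} is at most $(40\varrho/\eps^2)^{k+1}$. Averaging over the noise blocks and summing over sides proves \eqref{eq:hierarchy}. Corollary~\ref{cor:location}(a) then gives \eqref{eq:confine}.
\end{proof}

\section{Subspace local laws from resolvent entries}\label{sec:sll}

A compression can be read from the outliers of a strong spike placed on the subspace. This lets us apply the hierarchy to it.

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
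Let $\kappa=\min\{1,(k-1)\tau\}\max_{|S|\le k}\norm{R_{SS}}$. Fix $t>K$, and take $A=R$ and $B=tEE^\top$. Then $\delta(B)\to0$ and $\varrho(B)=O(r/N)$.

A $k$-cluster has the form $\calA+t\calQ_\fc$, where $\calQ_\fc$ is a projection supported on the sites of the blocks in $\fc$. Let $\calS$ be the set of those sites whose noise block meets a second block of $\fc$. Since the blocks form a tree, $\calS$ has at most $k-1$ sites in each signal block and at most $k$ in each noise block. Because $R$ has zero diagonal,
\[
 \norm{\calQ_\fc\calA\calQ_\fc}=\norm{\calQ_\fc\one_\calS\calA\one_\calS\calQ_\fc}
 \le\norm{\calQ_\fc\one_\calS}^2\,\norm{\one_\calS\calA\one_\calS}\le\kappa ,
\]
where $\one_\calS$ denotes the coordinate projection. For a unit vector $\psi$, put $y=\norm{(\mathrm I-\calQ_\fc)\psi}$. Then
\[
 \langle\psi,(\calA+t\calQ_\fc)\psi\rangle\le t+\kappa+2Ky-(t-K)y^2\le t+\kappa+\frac{K^2}{t-K}.
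\]
This bounds $\max\Sigma_k$. By \eqref{eq:confine} and admissibility, for every fixed $\eps\in(0,1]$, with probability tending to one uniformly in $R$,
\[
 t+\lambda_{\max}\bigl((E^\pi)^\top RE^\pi\bigr)\le\lambda_{\max}(R+B^\pi)\le t+\kappa+\frac{K^2}{t-K}+2\eps .
\]
Take $t$ large and $\eps$ small, and repeat the argument with $-R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sll}]
By exchangeability we may replace $\calE$ by $\calE^\pi$ and condition on $X$. Fix a nonreal $\zeta$. The diagonal part of $\calR-\calM$ contributes at most
\[
 \max_{v\notin D}|\calR_{vv}-\calM_{vv}|+C_\zeta\norm{\one_D\calE^\pi}_\Fr^2,
\]
and the last term has conditional mean $O(r|D|/n)$.

Apply Theorem~\ref{thm:compression} to the real and imaginary parts of the off-diagonal part. Their principal submatrices of size at most $k$ have norm bounded both by $C_\zeta$ and by $(k-1)\max_{v\ne w}|\calR_{vw}|$. This gives \eqref{eq:SLL} at $\zeta$. Since $\norm X\to b$, with probability tending to one the compressed resolvent is uniformly Lipschitz near any given compact subset of $\C\setminus[-b,b]$. A finite net of nonreal points completes the proof.
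\end{proof}

\section{Biregular noise and explicit examples}\label{sec:staircase}

We use two known facts about the model \eqref{eq:biregular}. First, $\norm X\le b+o_\Pp(1)$ \cite{BDH}. Second, the number of cycles of any fixed length is $O_\Pp(1)$, by the usual first-moment count in the configuration model \cite{Wormald}.

We also use the following consequence of Schur's formula. Let $R$ be positive with bounded inverse, and let $B$ be symmetric and supported on a finite coordinate set $S$. Then
\begin{equation}\label{eq:schur}
 R^{-1}-B\quad\text{and}\quad(R_{SS})^{-1}-B_{SS}\quad\text{have equally many negative eigenvalues.}
\end{equation}
Let $\calA_\For$ be the adjacency operator of $\For$, and put $\calR_\For(\zeta)=(\zeta-\calA_\For)^{-1}$.

\subsection{Two preliminary facts}

\begin{lemma}[Single entries are extremal]\label{lem:extremal}
Let $\calP_1,\ldots,\calP_j$, with $j\le k$, be linearizations of rectangular matrices of norm at most $\theta$. Place them, respecting sides, on disjoint finite vertex sets $S_1,\ldots,S_j$ of $\For$. Form the multigraph in which each vertex of $S_i$ is an edge from $i$ to the component of $\For$ containing it. If this multigraph has no cycle, then $\calA_\For+\sum_i\calP_i\preceq\gamma_k(\theta)$.
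\end{lemma}

\begin{proof}
We use induction on the number of $\calP_i$ that are not a single edge of weight $\theta$ on a two-point set. If there are none, the claim is the definition of $\gamma_k$.

Otherwise let $\calP_1$ be one of them, let $H_0$ be the operator without it, and fix $z>\gamma_k(\theta)$. By induction, $H_0\preceq\gamma_k(\theta)$. The vertices of $S_1$ lie in distinct components of $H_0$. So $(z-H_0)^{-1}$ restricts to a diagonal matrix $\diag(g_x)$ on $S_1$, with $g_x>0$.

Let $x$ be a row vertex and $y$ a column vertex of $S_1$. The induction hypothesis also applies to $H_0$ with an edge $xy$ of weight $\theta$ added. By \eqref{eq:schur}, this gives $\theta^2g_xg_y\le1$. Consequently
\[
 \norm{\diag(g)^{1/2}\calP_1\diag(g)^{1/2}}\le\theta\max_{x,y}\sqrt{g_xg_y}\le1,
\]
where the maximum is over such pairs. By \eqref{eq:schur} again, $H_0+\calP_1\preceq z$.
\end{proof}

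\begin{lemma}[Small principal submatrices]\label{lem:minors}
Fix $k$, $\eps>0$ and $\zeta\notin[-b,b]$. There is a set $D$, depending on $X$, with $|D|=O_\Pp(1)$, for which the following holds with probability tending to one. Every $S\subset I\setminus D$ with $|S|\le k$ can be identified, respecting sides, with a subset of $\For$ so that
\[
 \norm{\calR(\zeta)_{SS}-\calR_\For(\zeta)_{SS}}\le\eps .
\]
\end{lemma}

\begin{proof}
Choose a polynomial $q$, of degree $\ell$, within $\eps/3$ of $(\zeta-x)^{-1}$ on a real neighbourhood of $[-b,b]$. Let $D$ be the set of vertices whose ball of radius $(k+1)\ell$ contains a cycle. Let $\calX_0$ be the linearization of $X_0$. The matrix $q(\calX)-q(\calX_0)$ is bounded and acts only on the two constant directions, so its entries are $O(1/n)$.

Split $S$ into groups by joining vertices at distance at most $\ell$. The entries of $q(\calX_0)$ between different groups vanish. Each group, with its $\ell$-neighbourhood, lies in a ball isomorphic to a ball of $\Tree$. Place different groups in different copies of $\Tree$. Then $q(\calX_0)_{SS}=q(\calA_\For)_{SS}$.
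\end{proof}

\subsection{Proof of the staircase}

\begin{proof}[Proof of Theorem~\ref{thm:staircase}]
We condition on $X$ and work with $\calX+\calP^\pi$.

\smallskip\noindent\emph{Part (a).}
The set $\Sigma_k$ allows signal copies to sit next to the few short cycles of the graph. We first remove that possibility by modifying the noise.

Fix $z>\gamma_k(\theta)$ and $b'\in(b,z)$, and work on the event $\norm X\le b'$. Since $\gamma_k$ is $1$-Lipschitz, there is $\theta'>\theta$ with $\gamma_k(\theta')<z$. Choose $\eps>0$ so small that
\[
 \lambda:=\bigl(1+(z+b)\eps\bigr)\frac\theta{\theta'}<1,
\]
and take $D$ from Lemma~\ref{lem:minors} at $\zeta=z$.

Let $\widetilde R$ be the direct sum of two matrices. The first is the principal submatrix of $\calR(z)$ on $I\setminus D$. The second is diagonal on $D$, with the diagonal entry of $\calR_\For(z)$ for the appropriate side. Then \emph{every} principal submatrix of $\widetilde R$ of size at most $k$ is within $\eps$ of one of $\calR_\For(z)$. Put $\widetilde A=z-\widetilde R^{-1}$. The spectrum of $\widetilde R$ lies in $[(z+b')^{-1},(z-b')^{-1}]$, so $\norm{\widetilde A}\le b'$.

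Consider a $k$-cluster $\widetilde\calA+\calB_\fc$ for the pair $(\widetilde A,\calP)$. Let $\calS$ be the set of all sites of the blocks in $\fc$. It meets each noise block in at most $k$ sites. Identify those sites with vertices of $\For$, using different copies of $\Tree$ for different noise blocks. This creates no cycle. Since $\calR_\For(z)\succeq(z+b)^{-1}$,
\[
 \bigl((z-\widetilde\calA)^{-1}\bigr)_{\calS\calS}\preceq\bigl(1+(z+b)\eps\bigr)\calR_\For(z)_{\calS\calS}.
\]
Lemma~\ref{lem:extremal} at strength $\theta'$, together with \eqref{eq:schur}, gives $(\theta'/\theta)(\calB_\fc)_{\calS\calS}\preceq(\calR_\For(z)_{\calS\calS})^{-1}$. Combining these two bounds and using \eqref{eq:schur} again, we get $\calB_\fc\preceq\lambda(z-\widetilde\calA)$. For this pair, therefore,
\[
 \max\Sigma_k\le z-(1-\lambda)(z-b').
\]
Let $\eps_1>0$ be small and fixed. By \eqref{eq:confine}, the number $\widetilde\calN$ of eigenvalues of $\widetilde A+\calP^\pi$ above $z-\eps_1$ has conditional mean at most $Cr^{k+1}/n^k+o(1)$.

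It remains to return to $\calX$. Let $\calP_0$ be $\calP^\pi$ with the rows and columns in $D$ set to zero. The conditional mean of $\norm{\calP^\pi-\calP_0}_\Fr^2$ is $O(r|D|/n)$, so $\norm{\calP^\pi-\calP_0}\to0$ in probability. The matrices $\calR(z)$ and $\widetilde R$ agree on $I\setminus D$. By \eqref{eq:schur}, $\calX+\calP_0$ and $\widetilde A+\calP_0$ have equally many eigenvalues above $z$.

By Weyl's inequality, with probability tending to one, at most $\widetilde\calN$ eigenvalues of $\calX+\calP^\pi$ exceed $z+\eps_1$. Since $\widetilde\calN$ is an integer, Markov's inequality gives
\[
 \Pp\bigl(\widetilde\calN>Tr^{k+1}/n^k\bigr)\le C/T+o(1)\qquad(T>0).
\]
As $z>\gamma_k(\theta)$ and the small number $\eps_1$ were arbitrary, (a) follows.

\smallskip\noindent\emph{Part (b).}
Fix $z<z'<\gamma_k(\theta)$. One of the weighted forests defining $\gamma_k$ contains a finite tree $\mathfrak t$ with top eigenvalue above $z'$. Suppose $\mathfrak t$ contains $j\le k$ of the added edges. Deleting them leaves $j+1$ finite subtrees of $\Tree$. With probability tending to one, these subtrees can be embedded disjointly in the noise graph in at least $cn^{j+1}$ ways.

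The relabelled signal is a uniform matching of size $r$, with weights $\theta$. It supplies the $j$ missing edges of a given embedding with probability $(r)_j/((n)_j(m)_j)$, where $(r)_j$ is a falling factorial. The expected number of copies of $\mathfrak t$ is therefore at least $cr^j/n^{j-1}\ge cr^k/n^{k-1}$.

The graph of $\calX_0+\calP^\pi$ has bounded degrees and nonnegative weights. Each copy of $\mathfrak t$ thus meets or neighbours a bounded number of others. So we can select a fixed fraction of the copies that are pairwise disjoint and nonadjacent. Each supports a vector with Rayleigh quotient above $z'$, and $\calX-\calX_0$ has rank two. By the min--max principle,
\[
 \E\calN\bigl((z',\infty)\bigr)\ge cr^k/n^{k-1}-2 .
\]
Let $g$ be smooth with values in $[0,1]$, zero below $z$ and one above $z'$. Then $\E\tr g(H)^2$ obeys the same lower bound and diverges. By \eqref{eq:variance}, $\tr g(H)^2$ is at least half its mean with probability tending to one. This proves (b).

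\smallskip\noindent\emph{Part (c).}
Suppose $\gamma_k(\theta)>b$. Take a weighted forest from the definition whose norm $z>b$ is close to $\gamma_k(\theta)$. It is a finite-rank perturbation of $\calA_\For$ with nonnegative entries, so $z$ has a unit eigenvector $\psi\ge0$.

The added edges contribute at least $z-b$ to its Rayleigh quotient. Hence one of their endpoints $x$ satisfies $\psi(x)^2\ge(z-b)/(2k\theta)$. Along an edge of $\For$, the eigenvalue equation allows $\psi$ to drop by a factor of at most $z$. So some vertex $y$ that is not an endpoint has $\psi(y)\ge z^{-2k}\psi(x)$.

Join $y$ to an unused copy of $\Tree$ by an edge of weight $\theta$. Applying the new operator to $\psi$ gives $\gamma_{k+1}(\theta)^2\ge z^2+\theta^2\psi(y)^2$. The gain stays bounded below as $z\uparrow\gamma_k(\theta)$, which proves the strict inequality.

Finally, take a finitely supported unit vector $\psi$ on one copy of $\Tree$ with $\norm{\calA_\For\psi}$ close to $b$. Join every vertex of its support to a separate unused copy. The new operator has squared norm at least $\norm{\calA_\For\psi}^2+\theta^2$.
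\end{proof}

\subsection{Examples}

\begin{example}[The first two steps]
The diagonal entries of $\calR_\For$ are $\phi$ and $\widetilde\phi$. One added edge creates an eigenvalue $z>b$ exactly when $\theta^2\phi(z)\widetilde\phi(z)=1$. Thus $\gamma_1$ is the map $\rho$ of \cite{BGN,Shmalo}.

Let $d_1=d_2=d$, and write $z=(d-1)t+1/t$ with $0<t<(d-1)^{-1/2}$. The resolvent of $\Tree$ has entries $\phi\,t^{\dist(x,y)}$, where $\phi=t/(1-t^2)$. Two added edges interact only if they meet a common copy of $\Tree$. If they do so at distance $\ell$, the top outlier solves $\theta^2\phi^2(1+t^\ell)=1$, and $\ell=1$ is best. So $\gamma_1$ and $\gamma_2$ leave the edge at the strengths
\[
 \theta_\star=\frac{d-2}{\sqrt{d-1}},\qquad
 \theta_{\star\star}=\frac{\theta_\star}{\sqrt{1+(d-1)^{-1/2}}} .
\]
For $d=3$ these are $0.707\ldots$ and $0.541\ldots$. At strength $0.6$, no centred signal of rank $o(\sqrt n)$ creates an outlier. At any rank $\sqrt n\ll r\ll n$, the signal of Theorem~\ref{thm:staircase}(b) with this strength has order $r^2/n$ singular values above each fixed level in $(b,\gamma_2)$.
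\end{example}

\begin{example}[The rank threshold for the subspace local law]
Take $k=1$ in Lemma~\ref{lem:minors} and let $\eps\to0$ slowly. This shows that biregular noise satisfies the first two limits in Corollary~\ref{cor:sll} whenever $r=o(n)$. Hence \eqref{eq:SLL} holds for all centred frames of rank $o(\sqrt n)$.

It fails for coordinate frames when $\sqrt n\ll r\ll n$. Otherwise the value theorem of \cite{Shmalo} would give $\norm W\to\gamma_1(\theta)$ for large fixed $\theta$, contradicting Theorem~\ref{thm:staircase}(b) and (c). On the other hand, if $r\le n^\alpha$ with $\alpha<1$, it holds for all centred frames whose row norms tend to zero uniformly. For this noise, the admissible rank is decided by the geometry of the signal.
\end{example}

\begin{example}[Dense noise]
Let $X$ have bounded, centred, i.i.d.\ entries of variance one, scaled by $m^{-1/2}$, with $n/m$ convergent. At fixed nonreal $\zeta$, all entries of $\calR-\calM$ are polynomially small with probability tending to one \cite{KY}. Corollary~\ref{cor:sll} gives \eqref{eq:SLL} for centred frames at every rank $o(n)$. For Rademacher entries, the rank covered in \cite{Shmalo} is $O(\log n)$.
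\end{example}

\end{document}
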